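# Constrained Resource Assignments with Forecasts: Bounds on the Value of Lookahead and Reconfiguration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that assigns $n$ resources to $n$ demands in every phase often may change only $k$ assignments at a time. Berger, Gross, Harks, and Tenbusch showed that the best deterministic competitive ratio for this problem has order $k/n$. We determine how much is gained by seeing the weights $L$ phases ahead and by changing $K$ assignments per phase, while the benchmark still changes $k$. Let $2\le k\le K\le cn$ for a small absolute constant $c$. For randomized algorithms with unrestricted running time, the optimal ratio is $\Theta(K(L+1)/n)$ up to a horizon of order $n/K$. Beyond that horizon it is $1-\Theta(kn/(K^2L))$.

Efficient algorithms meet a second barrier. If $K/k\le n^{1-\delta}$ for a fixed $\delta>0$, then losing less than a fraction $\Omega(k/K)$ is NP-hard even when the whole future is known. A deterministic off-line algorithm matches this bound up to a factor $O(\log(2n/K))$, and a variant is a $1/5$-approximation for $K=k$. For elastic reconfiguration costs with parameter $\kappa$, the optimal randomized ratio is $1-\Theta((1-\kappa)/(L+1))$.

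*Keywords:* matchings; reconfiguration; lookahead; competitive analysis; hardness of approximation

## 1. Introduction

Many systems solve an assignment problem again and again while the profits change. The base station of an OFDMA cell, for example, matches subcarriers to terminals in every frame. Each changed assignment has to be announced on a control channel, so the capacity of that channel limits how closely the matching can track the channel states.

Berger et al. (2016) proposed two models of this situation. In the first, at most $k$ edges of a perfect matching may change per phase. In the second, the weight earned in a phase is discounted according to the number of changes. Their algorithms have no information about future weights. In their experiments, they estimate the possible benefit of channel prediction by comparing with a linear programming (LP) bound on the off-line optimum.

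An operator who wants stronger guarantees can invest in longer forecasts or in a larger control channel. This paper asks what these two investments achieve in the worst case, and how much of the gain an efficient algorithm can collect.

### 1.1. Related Work

Berger et al. (2016) place the deterministic competitive ratio of the budget-constrained problem between $\lfloor k/2\rfloor/n$ and $(k-1)/n$. For elastic costs they prove the ratio $1/9$ for $n\ge3$, which is tight for $n=3$ and $\kappa=0$. They formulate both off-line problems as integer programs. We know of no earlier bounds with lookahead for these models. For the off-line budget-constrained problem with many phases, we know of no earlier guarantee beyond order $k/n$.

Multistage matching with additive transition costs or rewards was studied by Gupta et al. (2014), Bampis et al. (2018), and Chimani et al. (2020). Their hardness proofs couple stages through shared alternating paths, and we use the same device. Those problems require a perfect matching of a prescribed graph in each stage, whereas our bounds must also withstand algorithms that give up some edges. Bampis et al. (2019) treat online multistage maximization with additive rewards. Shin et al. (2020) consider hard reassignment budgets under vertex arrivals. Balkanski et al. (2026) study full foresight under a hard budget for submodular maximization.

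The closest work on trading changes for quality is by Solomon and Solomon (2018). They transform one fixed matching into another with $O(1/\epsilon)$ changes per step and relative loss $\epsilon$. We need such a transformation while both matchings and the weights keep changing. Bhattacharya et al. (2023) maintain a near-maximum matching in a dynamic unweighted bipartite graph with a total number of changes that is $O(\epsilon^{-4}\log n\log(n/\epsilon))$-competitive.

Averaging over shifted planning windows is a known idea (Lin et al. 2012). The two-pass form of our off-line algorithm comes from interval scheduling (Berman and DasGupta 2000, Bar-Noy et al. 2001).

### 1.2. Our Contribution and Organization

We fix the notation in §2. Our main result is in §3. For $2\le k\le K\le cn$, it determines the optimal randomized competitive ratio for every lookahead $L$, up to constant factors in the ratio (short horizons) or in its distance from one (long horizons). For long horizons this distance is $\Theta(kn/(K^2L))$. Thus, up to constants, multiplying the budget by $\beta$ is worth as much as multiplying the horizon by $\beta^2$. The lower bound uses an expander to create two good operating modes between which no algorithm can switch without loss. The matching algorithms solve their planning problems exactly and are not claimed to be efficient.

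In §4 we turn to efficient algorithms that know the entire input. For $K\le cn$ and $K/k\le n^{1-\delta}$, their loss is $\Omega(k/K)$ unless P = NP. The LP bound can exceed the best attainable weight by a fraction of the same order. We then give algorithms with loss $O((k/K)\log(2n/K))$, and with ratio at least $1/5$ when $K=k$. In particular, for every fixed $k\ge2$ the off-line problem has a constant-factor approximation but, unless P = NP, no approximation scheme. In §5 we prove corresponding bounds for elastic costs.

We have not optimized constants. The results describe orders of growth and give no useful numerical bounds for small cells.

## 2. The Model

Let $G_n$ be the complete bipartite graph with sides $U$ and $V$ of size $n$. An instance consists of an initial perfect matching $M^0$ and nonnegative edge weights $w^1,\dots,w^T$. A solution is a sequence of perfect matchings $M^1,\dots,M^T$. We write $d(M,M')=|M'\setminus M|$ and set $w^t=0$ for $t>T$.

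An algorithm with *lookahead* $L$ knows the weights up to phase $t+L$ when it chooses $M^t$. A randomized algorithm has *ratio* $\rho$ if, on every fixed instance, its expected value is at least $\rho$ times the benchmark. Its *loss* is $1-\rho$. All constants hidden in asymptotic notation are absolute.

### 2.1. Budget-Constrained Matching

A *$k$-trajectory* is a sequence of perfect matchings in which consecutive members have distance at most $k$. The benchmark $\mathrm{OPT}_k$ is the maximum of $\sum_t w^t(M^t)$ over $k$-trajectories starting at $M^0$. An algorithm with *budget* $K$ must always output a $K$-trajectory starting at $M^0$. Throughout, $2\le k\le K\le n$. We denote the supremum of the achievable ratios by $\rho(n,k,K,L)$.

The following observation underlies Algorithm 2 of Berger et al. (2016).

**Lemma 1.** *Let $M$ be a perfect matching and $A$ a matching. There is a perfect matching $M'\supseteq A$ with $d(M,M')\le2|A\setminus M|$ that retains every edge of $M$ not meeting an edge of $A\setminus M$.*

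*Proof.* Insert $A\setminus M$, delete the at most $2|A\setminus M|$ edges that it meets, and match the uncovered vertices arbitrarily. □

We use this in two ways. First, a $K$-trajectory can contain any sequence of partial matchings that gains at most $K/2$ edges per phase. Second, a $k$-trajectory can install any matching with $d$ missing edges within $\lceil d/\lfloor k/2\rfloor\rceil\le\min\{n,\lceil3d/k\rceil\}$ phases.

### 2.2. Elastic Reconfiguration Costs

Here there is no budget. For a parameter $\kappa\in[0,1]$, phase $t$ contributes
$$w^t(M^t)\Bigl(1-(1-\kappa)\frac{d(M^{t-1},M^t)}{n}\Bigr).$$
The benchmark is the maximum total contribution.

### 2.3. Wires

Our hard instances are built from one gadget. A *wire* of length $\ell$ is a path $u_1v_1u_2v_2\cdots u_\ell v_\ell$. The edges $u_iv_i$ are its *rungs*, and its other edges are *links*. We use subgraphs $G\subseteq G_n$ with $n_0$ vertices on each side in which all further edges at a wire, called *connectors*, are attached at $u_1$ or $v_\ell$.

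The *defect* of a perfect matching $M$ in $G$ is $f=n_0-|M\cap G|$. Thus $M\cap G$ leaves $f$ vertices uncovered on each side of $G$. A wire with an uncovered vertex is *broken*, so at most $2f$ wires are broken.

Following the path shows that an unbroken wire has one of two states. It is *off* if $M$ contains all its rungs. It is *on* if $M$ contains all its links and a connector at each end. Passing from one state to the other changes the partners of all $\ell$ vertices $u_i$.

We extend perfect matchings of $G$ to $G_n$ by one fixed matching of the remaining vertices.

## 3. Online Budget-Constrained Matching with Lookahead

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $2\le k\le K\le cn$,*
$$\rho(n,k,K,L)=\begin{cases}\Theta\!\left(\dfrac{K(L+1)}{n}\right)&\text{if }L\le150\,n/K,\\[2ex]1-\Theta\!\left(\dfrac{kn}{K^2L}\right)&\text{if }L\ge150\,n/K.\end{cases}$$

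The theorem follows from Propositions 2–4.

### 3.1. A Lower Bound on the Loss

We construct an instance that repeatedly tests the current matching. A solution can pass every test by keeping all wires off, or by keeping all wires on, and only the last test reveals which choice is right. Long wires prevent a quick change of mode. Expansion makes a gradual change expensive.

**Proposition 2.** *For $2\le k\le K\le n/250000$ and every $L\ge0$, every randomized algorithm with budget $K$ and lookahead $L$ has loss*
$$\Omega\!\left(\frac{kn}{K(n+KL)}\right).$$
*This holds even if all weights are in $\{0,1\}$.*

The proof needs the following lemma, which is a standard counting argument in the style of Pinsker (1973).

**Lemma 2.** *For $N\ge17$ there are permutations $\beta_0,\beta_1$ of $[N]$ with the following property. Every $S\subseteq[N]$ with $N/8\le|S|\le7N/8$ satisfies $|\beta_i(S)\triangle S|>N/500$ for some $i$.*

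*Proof.* Let $\beta_0$ be the cyclic shift and let $\beta_1$ be uniformly random. The binary entropy of $1/500$ is below $1/32$, so at most $2^{N/32}$ sets have size at most $N/500$. The set $\beta_0(S)\triangle S$ determines $S$ up to complementation. Hence at most $2\cdot2^{N/32}$ sets $S$ violate the inequality for $i=0$.

For each such $S$ in the stated size range, $\beta_1(S)$ is uniform among $\binom N{|S|}\ge2^{N/8}$ sets. At most $2^{N/32}$ of them violate the inequality for $i=1$. The total failure probability is at most $2^{1-N/16}<1$. □

*Proof of Proposition 2.* Set
$$\eta=\frac1{5000},\qquad \ell=\Bigl\lceil\frac{4K}{\eta k}\Bigr\rceil\le\frac{5K}{\eta k},\qquad N=\Bigl\lfloor\frac n\ell\Bigr\rfloor,\qquad n_0=N\ell .$$
The assumption on $K$ gives $N\ge10k\ge20$ and $N\ge n/(2\ell)$.

Take $N$ wires of length $\ell$. For $i\in\{0,1\}$, the graph $H_i$ consists of these wires and, for each $a\in[N]$, a connector from the last vertex of wire $a$ to the first vertex of wire $\beta_i(a)$. Let $R$ be the matching with all wires off. Let $R_i$ be the matching of $H_i$ with all wires on. Then $d(R_0,R_1)\le N$.

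Let $s=\lceil3N/k\rceil\le4N/k$ and $m=\lfloor L/s\rfloor+1$. The *tests* are the phases $t_j=n+js$ for $j=0,\dots,m$. In test $j<m$, the edges of $H_{j\bmod2}$ have weight one. In test $m$, a fair coin decides whether the edges of $R$ or those of $R_{m\bmod2}$ have weight one. All other weights are zero.

By Lemma 1, a $k$-trajectory can reach any matching by phase $t_0$, and it can move between $R_0$ and $R_1$ in $s$ phases. Hence $\mathrm{OPT}_k=(m+1)n_0$ for both outcomes of the coin.

Consider a $K$-trajectory of weight $\mathrm{OPT}_k-F$. Let $f_j$ be the defect of $M^{t_j}$ in $H_{j\bmod2}$, so that $\sum_jf_j\le F$. Let $S_j$ be the set of wires that are off in $M^{t_j}$. Call $S_j$ *small* if $|S_j|<N/8$ and *large* if $|S_j|>7N/8$.

**Claim 1.** If $F<\eta N$, then the sets $S_0,\dots,S_m$ are all small or all large.

**Claim 2.** If $F<\eta N$, then $S_m$ is large when $R$ is rewarded and small otherwise.

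Since $t_m-t_0>L$, the set $S_0$ is independent of the coin. By the claims, $F\ge\eta N$ with probability at least $1/2$. Also $F\ge0$ always holds. On one of the two instances, the expected loss is therefore at least
$$\frac{\eta N}{2(m+1)n_0}=\frac{\eta}{2(m+1)\ell}.$$
We have $\ell=O(K/k)$ and
$$m+1\le2+\frac{Lk}{3N}\le2+\frac{2Lk\ell}{3n}=O\Bigl(1+\frac{KL}n\Bigr),$$
which gives the stated bound. It remains to prove the claims.

*Proof of Claim 1.* Let $i=j\bmod2$. If wires $a$ and $\beta_i(a)$ are both unbroken in test $j$, they have the same state, since each is on exactly when their common connector is used. At most $2f_j$ wires are broken, so
$$|\beta_i(S_j)\triangle S_j|\le4f_j\le4\eta N.\tag{1}$$
Between consecutive tests, at most $Ks\le4KN/k\le\eta N\ell$ edges change. Thus at most $\eta N$ wires pass between on and off. Counting the broken wires as well gives
$$|S_j\triangle S_{j+1}|\le\eta N+2f_j+2f_{j+1}\le3\eta N.\tag{2}$$
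Each test has a neighboring test, which uses the other permutation. Applying (1) to that neighbor and using (2) twice, we obtain
$$|\beta_{1-i}(S_j)\triangle S_j|\le4\eta N+6\eta N=N/500.$$
By Lemma 2, every $S_j$ is small or large. By (2), consecutive sets are of the same kind.

*Proof of Claim 2.* At most $F$ rewarded edges are missing in test $m$. If $R$ is rewarded, every wire outside $S_m$ misses a rung, so $|S_m|\ge N-F$. Otherwise, every wire in $S_m$ misses the rewarded edge at its first vertex, so $|S_m|\le F$. □

### 3.2. An Algorithm for Long Horizons

The algorithm plans optimally in overlapping windows. It passes from one plan to the next in $\tau=O(n/K)$ phases and loses only a fraction $O(k/K)$ of the weight while doing so. The following lemma provides this transition.

**Lemma 3.** *Let $P^0,\dots,P^\tau$ and $Q^0,\dots,Q^\tau$ be $k$-trajectories, and let $\ell\ge3$ be an integer. There is a random sequence of matchings $A^0=P^0,A^1,\dots,A^\tau=Q^\tau$ that always satisfies*
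$$|A^t\setminus A^{t-1}|\le60k\ell+18n/\tau,$$
*and such that, for every $t$ and every fixed $w\ge0$,*
$$\mathbb E\,w(A^t)\ge\Bigl(1-\frac2\ell\Bigr)\Bigl[\Bigl(1-\frac t\tau\Bigr)w(P^t)+\frac t\tau\,w(Q^t)\Bigr].$$

*Proof.* Orient the edges of $P^t$ from $U$ to $V$ and those of $Q^t$ from $V$ to $U$. A common edge gives two opposite arcs. The resulting digraph $D^t$ has $2n$ arcs and is a union of disjoint directed cycles.

*Blocks.* We maintain a deterministic partition of the arcs into blocks. A *long* block is a directed path or cycle with at least $\ell$ and fewer than $2\ell$ arcs. A *short* block is an entire cycle with fewer than $\ell$ arcs. Any path or cycle with at least $\ell$ arcs can be divided into long blocks, so $D^0$ has such a partition.

From $D^{t-1}$ to $D^t$, at most $2k$ arcs are replaced. First dissolve the blocks that lose an arc. Then dissolve each surviving block whose first arc is now preceded by an unassigned arc. Such a block is long, and its old predecessor was dissolved in the first round. Hence at most $4k$ blocks are dissolved altogether.

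Every maximal unassigned path that is not a whole cycle now contains a block from the second round, and thus has at least $\ell$ arcs. We can therefore divide all unassigned arcs into new blocks. The new blocks have at most $8k\ell$ arcs in total. At most $4k$ surviving blocks directly follow a new block, and these also have at most $8k\ell$ arcs.

*Selection.* On creation, a block receives a *label* in $\{0,\dots,\tau-1\}$, namely one whose current blocks have the least total size. The blocks with any one label thus always have at most $2n/\tau+2\ell$ arcs. The block also receives a *marker*, which is one of its arcs chosen uniformly at random.

The *leader* of an arc is the block owning the first marker met when walking backward from that arc, starting with the arc itself. It is the arc's own block or the preceding one. Consequently, a block $B$ leads at most $3|B|$ arcs.

Independently choose a uniform shift $\xi\in\{0,\dots,\tau-1\}$. A block is *switched* at time $t$ if $(\text{label}+\xi)\bmod\tau<t$. A $Q$-arc is *selected* if its leader is switched, and a $P$-arc is selected if its leader is not switched. Let $A^t$ consist of all selected $Q$-arcs and those selected $P$-arcs that meet no selected $Q$-arc. This is a matching, with $A^0=P^0$ and $A^\tau=Q^\tau$.

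*Weight.* Given the markers, each block is switched with probability $t/\tau$. Each $Q$-arc thus belongs to $A^t$ with probability $t/\tau$. A $P$-arc has the same leader as both its neighbors unless it or its successor is the marker of a long block. This exception has probability at most $2/\ell$. Hence each $P$-arc belongs to $A^t$ with probability at least $(1-2/\ell)(1-t/\tau)$.

*Changes.* Call an arc of $D^t$ *affected* if it lies in a new block, lies in a block directly following a new block, or has a leader that becomes switched at time $t$. Only one label becomes switched, so at most $16k\ell+6n/\tau+6\ell$ arcs are affected. Every other arc keeps its leader and its selection status.

An unaffected arc can enter $A^t$ only if it is a $P$-arc that was previously blocked by a $Q$-arc that is now deleted or affected. Each $Q$-arc blocks at most two arcs. Therefore
$$|A^t\setminus A^{t-1}|\le3(16k\ell+6n/\tau+6\ell)+2k\le60k\ell+18n/\tau.\qquad\square$$

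Put $\tau=\lceil72n/K\rceil\le73n/K$ and $\epsilon=\min\{1,720k/K\}$. With budget $K$, we can pass from $P^0$ to $Q^\tau$ while earning, in expectation, at least $1-\epsilon$ times the bracket in Lemma 3.

If $K\ge720k$, take $\ell=\lfloor K/(240k)\rfloor\ge3$. Then $2/\ell\le\epsilon$ and $|A^t\setminus A^{t-1}|\le K/2$, so Lemma 1 applies. If $K<720k$, then $\epsilon=1$ and we move directly to $Q^\tau$. In either case we call this a *blend*.

**Algorithm 1** (Blending overlapping plans)

**Require:** lookahead $L\ge2\tau$.
**Ensure:** a $K$-trajectory.

1. Set $p=L-\tau$. Choose $s_1$ uniformly from $\{1,\dots,p\}$, and set $s_{i+1}=s_i+p$.
2. For $i\ge1$, window $i$ is $[s_i,s_{i+1}+\tau]$. On it define
$$\omega_i(t)=\begin{cases}(1-\epsilon)(t-s_i)/\tau&s_i\le t<s_i+\tau,\\1&s_i+\tau\le t\le s_{i+1},\\(1-\epsilon)\bigl(1-(t-s_{i+1})/\tau\bigr)&s_{i+1}<t\le s_{i+1}+\tau.\end{cases}$$
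Window $0$ is $[0,s_1+\tau]$, with $\omega_0(t)=1$ for $t\le s_1$ and the last case above afterward.
3. When window $i$ begins, compute a $k$-trajectory $P_i$ on it that maximizes $\sum_t\omega_i(t)w^t(P_i^t)$. Only $P_0$ has a prescribed start, namely $M^0$.
4. For $i\ge1$, blend $P_{i-1}$ into $P_i$ during $[s_i,s_i+\tau]$. At all other times follow the current plan.

**Proposition 3.** *For $L\ge150n/K$, Algorithm 1 has loss $O(kn/(K^2L))$.*

*Proof.* Each window extends at most $L$ phases beyond its start, so Step 3 uses only known weights. Let $O$ be an optimal $k$-trajectory. Its restriction to window $i$ is a candidate for $P_i$. Given $s_1$, the expected weight is therefore at least
$$\sum_i\sum_t\omega_i(t)w^t(P_i^t)\ \ge\ \sum_t\Bigl(\sum_i\omega_i(t)\Bigr)w^t(O^t).$$
The inner sum equals $1-\epsilon$ strictly inside a blend and $1$ elsewhere. A fixed phase lies inside a blend with probability at most $\tau/p\le2\tau/L$. The loss is at most $2\epsilon\tau/L=O(kn/(K^2L))$. □

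### 3.3. Short Horizons

**Proposition 4.** *For all $2\le k\le K\le n$ and $L\ge0$,*
$$\frac18\min\Bigl\{1,\frac{K(L+1)}{9n}\Bigr\}\le\rho(n,k,K,L)\le\frac{K(L+1)+1}{n}.$$

*Proof.* For the upper bound we reward a random matching in a single phase, as in Schwartz et al. (2019). All weights are zero except in phase $n+L+1$, where a uniformly random perfect matching has unit weights. Then $\mathrm{OPT}_k=n$. In expectation, $M^n$ contains one rewarded edge, and at most $K(L+1)$ further edges can be added.

For the lower bound, let $b=\lfloor K/2\rfloor\ge K/3$. If $L=0$, insert the $b$ heaviest edges of a maximum weight matching in each phase. This gives ratio $b/n$, as in Berger et al. (2016).

If $L\ge1$, let $h=\lfloor(L+1)/2\rfloor\ge(L+1)/3$. Divide time into windows of $2h$ phases, where a fair coin decides whether an initial window of $h$ phases comes first. In each window, follow a best $K$-trajectory from the current matching. In the initial short window, this earns at least as much as an optimal $k$-trajectory $O$.

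Consider a full window, in which the algorithm earns $W$. In its second half, split the weight of $O$ among the maximal intervals during which an edge is held. Exactly $n$ intervals start in the first phase of that half. The most valuable $\min\{n,bh\}$ of them can be installed during the first half and then held. So these $n$ intervals are worth at most $W\max\{1,n/(bh)\}$.

At most $k\le3b$ intervals start in each later phase. By Lemma 1, we can realize the $b$ most valuable ones from every phase, so these intervals are worth at most $3W$. Thus $W$ is at least $\frac14\min\{1,bh/n\}$ times the weight of $O$ in the second half. Each phase lies in a second half or in the initial short window with probability $1/2$, and the bound follows. □

## 4. The Off-Line Problem

Let $\mathrm{LP}_k$ be the maximum of $\sum_tw^t\cdot x^t$ over doubly stochastic matrices $x^1,\dots,x^T$ satisfying
$$\sum_e(x^t_e-x^{t-1}_e)^+\le k\qquad(1\le t\le T),$$
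where $x^0$ represents $M^0$. This is the relaxation of the program in §4.2 of Berger et al. (2016), with the budget also imposed in the first phase. Clearly $\mathrm{LP}_k\ge\mathrm{OPT}_k$.

### 4.1. Hardness of Approximation

**Theorem 5.** *There are absolute constants $c,c'>0$ with the following properties.*

*(a) Fix $\delta>0$ and polynomial-time computable functions $k(n),K(n)$ with $2\le k\le K\le cn$ and $K/k\le n^{1-\delta}$ for all large $n$. Unless P = NP, no deterministic polynomial-time off-line algorithm with budget $K$ always attains $(1-c'k/K)\mathrm{OPT}_k$.*

*(b) For all $2\le k\le K\le cn$, there is an instance with $\mathrm{OPT}_K\le(1-c'k/K)\mathrm{LP}_k$.*

*Both statements hold for weights in $\{0,1\}$ that vanish outside two phases.*

We use the following theorem of Petrank (1994) on three-dimensional matching. There are constants $\gamma\in(0,1)$ and $D$ for which the following problem is NP-hard. The input is a set of $m$ triples in $[q]^3$, in which each value occurs in each coordinate at least once and at most $D$ times. Triples are disjoint if they differ in every coordinate. One must distinguish *yes-instances*, which have $q$ disjoint triples, from *no-instances*, which have at most $(1-\gamma)q$.

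Taking disjoint copies preserves both cases. We always take an even number of copies, and renumber the third coordinate so that the two halves exchange their ranges. Every triple $(i_1,i_2,i_3)$ then has $i_2\ne i_3$.

Create vertices $\bar u_1,\dots,\bar u_q\in U$ and $\bar v_1,\dots,\bar v_q\in V$, and one wire of length $\ell$ for each triple $(i_1,i_2,i_3)$. In the graph $H_0$, this wire has the connectors $u_1\bar v_{i_1}$ and $\bar u_{i_2}v_\ell$. In $H_1$, it has the connectors $u_1\bar v_{i_1}$ and $\bar u_{i_3}v_\ell$. Each side has $n_0=m\ell+q\le(D+1)q\ell$ vertices.

**Lemma 4.** *For a yes-instance, $H_0$ and $H_1$ have perfect matchings at distance $q$. For a no-instance, let $M,M'$ be perfect matchings of $G_n$ with defects $f_0$ in $H_0$ and $f_1$ in $H_1$, respectively, and put $f=f_0+f_1$. Then $M'\setminus M$ contains at least $\ell(\gamma q-2f)$ rungs and at least $q-f$ connectors.*

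*Proof.* In a yes-instance, turn on exactly the wires of $q$ disjoint triples in both graphs.

Consider a no-instance. Each $\bar u_i$ covered by $M\cap H_0$ is matched to a different wire, which is on or broken. There are $2f_0$ uncovered vertices in total, so at least $q-2f_0$ wires are on in $M$. Wires that are on in both matchings correspond to disjoint triples, so there are at most $(1-\gamma)q$ of them. At most $2f_1$ wires are broken in $M'$. Thus at least $\gamma q-2f$ wires are on in $M$ and off in $M'$, which gives the rungs.

Moreover, $M'\cap H_1$ has at least $q-f_1$ edges at the vertices $\bar u_i$. None of them lies in $H_0$, so at most $f_0$ of them lie in $M$. □

*Proof of Theorem 5.* (a) Given an instance of size $q_0$, choose $n$ polynomial in $q_0$ with $n^\delta\ge36(D+1)q_0/\gamma$. Take copies so that $k\le q\le k+2q_0$, and set $\ell=\lceil8K/(\gamma k)\rceil\le9K/(\gamma k)$. If $c\le\gamma/(18(D+1))$, then
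$$n_0\le\frac{9(D+1)}\gamma\bigl(K+2q_0n^{1-\delta}\bigr)\le n.$$
Let $s=\lceil3q/k\rceil\le4q/k$. Give weight one to $H_0$ in phase $n$ and to $H_1$ in phase $n+s$. All other weights are zero.

For a yes-instance, Lemmas 1 and 4 give $\mathrm{OPT}_k=2n_0$. For a no-instance, any $K$-trajectory has weight $2n_0-f$, where
$$\ell(\gamma q-2f)\le Ks\le4Kq/k\le\ell\gamma q/2.$$
Hence $f\ge\gamma q/4$, and
$$\frac{\mathrm{OPT}_K}{2n_0}\le1-\frac{\gamma}{8(D+1)\ell}\le1-\frac{\gamma^2}{72(D+1)}\cdot\frac kK.\tag{3}$$
For small enough $c'$, an algorithm as in (a) would distinguish the two cases.

(b) Apply the same construction to the triples $(1,1,1),(1,2,2),(2,1,2),(2,2,1)$. No two are disjoint, so this is a no-instance with $q_0=2$, $\gamma=1/2$, and $D=2$. Here $q\le3k$ and $n_0\le162K$, which is at most $n$ for small $c$. Thus (3) holds with these constants.

Both graphs $H_i$ are now 2-regular, so the value $1/2$ on each edge gives a fractional perfect matching of each. These two fractional matchings differ by moving mass $q$. Linear interpolation from $M^0$ to the first, and then to the second, is feasible. Therefore $\mathrm{LP}_k=2n_0$. □

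### 4.2. Approximation Algorithms

Our algorithm first runs backward in time to compute the value of holding each edge into the future. It then runs forward and optimizes these modified weights.

Let $\psi\ge0$ be edge weights. A *pricing of quality* $\alpha\le1$ consists of vertex prices $\pi\ge0$ with sum $|\pi|$ and numbers $\mu,g$ such that the residual weights $\varphi_{uv}=(\psi_{uv}-\pi_u-\pi_v)^+$ satisfy:

- (P1) $\varphi_e\le\mu$ for all edges $e$, and $g\ge\alpha(|\pi|+k\mu)$.
- (P2) For every perfect matching $M$, one can find a perfect matching $M'$ with $d(M,M')\le K$ and $\psi(M')\ge\varphi(M)+g$.

**Algorithm 2** (Backward pricing)

**Require:** $M^0$, all weights, and a rule that produces pricings.
**Ensure:** a $K$-trajectory.

1. Set $\varphi^T=0$.
2. For $t=T,\dots,1$, compute a pricing $(\pi^t,\mu^t,g^t)$ of $\psi^t=w^t+\varphi^t$. Let $\varphi^{t-1}$ be its residual weights.
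3. For $t=1,\dots,T$, obtain $M^t$ from $M^{t-1}$ by (P2).

**Theorem 6.** *Algorithm 2 can be implemented deterministically in polynomial time, with $O(Tn^3)$ arithmetic operations, so that it attains $\alpha\,\mathrm{LP}_k$ for either of the following values:*

*(a) $\alpha=b/(2b+k)$, where $b=\lfloor K/2\rfloor$. For $K=k$, this is at least $1/5$, and it equals $1/4$ for even $k$.*

*(b) $\alpha=1-(k+1)(1+\ln(n/b))/b$, where $K\ge8$ and $b=\lfloor K/8\rfloor$. This is $1-O((k/K)\log(2n/K))$.*

*Proof.* Suppose that all pricings have quality $\alpha\ge0$. Summing (P2) over the phases gives
$$\sum_tw^t(M^t)\ge\varphi^0(M^0)+\sum_tg^t.$$
Every feasible LP solution satisfies
$$(w^t+\varphi^t)\cdot x^t\le|\pi^t|+\varphi^{t-1}\cdot x^t\le|\pi^t|+k\mu^t+\varphi^{t-1}\cdot x^{t-1}.$$
Hence $\mathrm{LP}_k\le\varphi^0(M^0)+\sum_t(|\pi^t|+k\mu^t)$, and (P1) yields the ratio $\alpha$. It remains to construct the pricings.

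(a) Greedily choose a matching $Z$ of $b$ edges, each time taking a heaviest edge disjoint from those already chosen. Set $\pi_u=\pi_v=\psi_{uv}$ for $uv\in Z$, and set all other prices to zero.

An edge that meets $Z$ is no heavier than the first chosen edge it meets, so its residual weight is zero. Every other edge has weight at most $\mu=\psi(Z)/b$. Inserting $Z$ by Lemma 1 gives (P2) with $g=\psi(Z)$. Finally, $|\pi|+k\mu=(2+k/b)g$.

(b) Compute a maximum weight perfect matching $Z$ and dual values $y$ with
$$y\ge0,\qquad y_u+y_v\ge\psi_{uv}\ \text{ for all }uv,\qquad y_u+y_v=\psi_{uv}\ \text{ on }Z.\tag{4}$$
Nonnegativity is obtained by shifting an optimal dual solution until $\min_{u\in U}y_u=0$.

A *cut* on $U$ has a level $r\ge0$ and a fraction $\theta\in(0,1]$ such that $H=\{u\in U:y_u>r\}$ satisfies $\theta|H|\le b$. Its prices are $\sigma_u=\theta(y_u-r)^+$. The cut replaces $y_u$ by $y_u-\sigma_u$ and $\psi_{uv}$ by $\psi'_{uv}=\psi_{uv}-\sigma_u$. This preserves (4), although weights may become negative. Cuts on $V$ are symmetric. Write $\Lambda=1+\ln(n/b)$.

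**Claim 3.** For every matching $A$, there is a matching $A'$ with $|A'\setminus A|\le b$ and $\psi(A')\ge\psi'(A)+|\sigma|-\Delta$. Here $\Delta=0$ if $\theta=1$, and otherwise $\Delta$ is the maximum of $y$ on $U$ before the cut.

**Claim 4.** If the maximum $Y>0$ of $y$ on $U$ is attained more than $b$ times, then some cut has $|\sigma|\ge bY/\Lambda$.

Let $Y_U$ be the $(b+1)$st largest value of $y$ on $U$. First cut at level $Y_U$ with $\theta=1$. Then, if $Y_U>0$, make the cut of Claim 4. Do the same on $V$, with the corresponding value $Y_V$. Let $\pi$ be the sum of the prices of these at most four cuts, and let $\mu=Y_U+Y_V$. By (4), all residual weights are at most $\mu$. By Claim 4, $|\pi|\ge b\mu/\Lambda$.

Given $M$, discard its edges of residual weight zero, and apply Claim 3 to the cuts in reverse order. This inserts at most $4b$ edges and yields a matching of original weight at least $\varphi(M)+|\pi|-\mu$. Lemma 1 completes it with at most $8b\le K$ changes. Thus (P2) holds with $g=|\pi|-\mu$, and
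$$g=(|\pi|+k\mu)-(k+1)\mu\ge\Bigl(1-\frac{(k+1)\Lambda}b\Bigr)(|\pi|+k\mu).$$

*Proof of Claim 3.* The quantity $\psi'(A)+|\sigma|-\psi(A)$ is the sum of $\sigma_u$ over the vertices of $H$ not covered by $A$. From each such vertex $u_1$, follow the alternating path with $u_1v_1\in Z$, $v_1u_2\in A$, $u_2v_2\in Z$, and so on. Stop at the first uncovered $v_i$ or the first $u_{i+1}\notin H$. These paths are vertex-disjoint.

Exchanging edges along one path inserts $i$ edges. By (4), it gains at least $y_{u_1}+y_{v_i}$ in the first case and at least $y_{u_1}-y_{u_{i+1}}$ in the second. Both amounts are at least $y_{u_1}-r$. Since $u_1,\dots,u_i\in H$, the lengths $i$ sum to at most $|H|$.

If $\theta=1$, use all paths. Otherwise, order them by decreasing $(y_{u_1}-r)/i$, and use the longest initial segment of total length at most $\theta|H|$. Together with the next path, if there is one, this segment carries at least a fraction $\theta$ of $\sum(y_{u_1}-r)$. The omitted path accounts for at most $\Delta$.

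*Proof of Claim 4.* For $0\le r<Y$, let $h(r)=|\{u:y_u>r\}|>b$ and $X(r)=\sum_u(y_u-r)^+$. Put $s=Y/\Lambda$. Suppose that $X(r)<s\,h(r)$ for all such $r$. Then $X'=-h<-X/s$ almost everywhere, so
$$bs\le X(Y-s)\le X(0)\,e^{-(Y-s)/s}<sn\,e^{1-\Lambda}=bs,$$
a contradiction. Choose $r$ to maximize $X(r)/h(r)$, and set $\theta=b/h(r)$. Then $|\sigma|\ge bs$. The maximum is attained at $0$ or at one of the values $y_u<Y$.

Each phase needs at most one assignment computation and $O(n^3)$ other operations. For rational input, a common denominator of the stored weights grows by a factor of at most $n^2$ per phase. All numbers therefore have polynomial length. □

## 5. Matchings with Elastic Reconfiguration Costs

Choosing a maximum weight matching in every phase has ratio at least $\kappa$, because no discount factor is smaller than $\kappa$. The next theorem shows that lookahead reduces the loss $1-\kappa$ in proportion to the horizon. For efficient algorithms, it reduces that loss by at most a constant factor.

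**Theorem 7.** *(a) For $n\ge2$ and $L\ge0$, the optimal loss of randomized algorithms with lookahead $L$ and unrestricted running time lies between $\frac{1-\kappa}{4(L+1)}$ and $\frac{1-\kappa}{L+1}$.*

*(b) There is an absolute constant $c''>0$ such that, for every fixed rational $\kappa\in[0,1)$, approximating the off-line problem within $1-c''(1-\kappa)$ is NP-hard. This holds for three phases and weights in $\{0,1\}$.*

*Proof.* Write $\lambda=1-\kappa$.

(a) Divide time into windows of $L+1$ phases with a uniformly random offset. In each window, follow a best continuation from the current matching. One candidate is to copy an optimal solution. This forfeits at most a fraction $\lambda$ of its contribution in the first phase of the window, and nothing afterward. Nothing is forfeited in phase 1, and every later phase starts a window with probability $1/(L+1)$. This proves the upper bound.

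For the lower bound, let all weights be zero in phase 1 and one in phases $2,\dots,L+1$. In phase $L+2$, give weight one only to a uniformly random perfect matching $R$. Holding $R$ from phase 1 onward earns the optimum $(L+1)n$.

Let $d_t=d(M^{t-1},M^t)$ and $z=|M^{L+2}\cap R|$. The algorithm loses $\lambda d_t$ in each phase $2\le t\le L+1$. In the last phase it loses at least $\max\{n-z,\lambda d_{L+2}\}$. Since $z\le|M^1\cap R|+\sum_{t\ge2}d_t$, it loses in total at least
$$\frac\lambda2\Bigl(n-z+\sum_{t\ge2}d_t\Bigr)\ge\frac\lambda2\bigl(n-|M^1\cap R|\bigr).$$
The matching $M^1$ is independent of $R$, so the expectation is at least $\lambda(n-1)/2\ge\lambda n/4$.

(b) Use the graphs of Lemma 4 with $\ell=1$, and let $n=4n_0$. Phase 1 has zero weights. Phases 2 and 3 give weight one to $H_0$ and $H_1$, respectively. A yes-instance has value at least $2n_0-\lambda q/4$.

For a no-instance, apply Lemma 4 to $M^2$ and $M^3$, and put $d=\min\{d(M^2,M^3),n_0\}$. Since $n_0\ge2q$, we have $3f+d\ge(1+\gamma)q$. The value is at most
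$$n_0-f_0+(n_0-f_1)\Bigl(1-\frac{\lambda d}{4n_0}\Bigr)\le2n_0-\frac{3f+\lambda d}4\le2n_0-\frac{\lambda(1+\gamma)q}4.$$
The two cases differ by at least $\lambda\gamma q/4$, and both values are at most $2n_0\le2(D+1)q$. □

## 6. Conclusions

For $2\le k\le K\le cn$, forecasts have two regimes. Up to the time of order $n/K$ needed to replace the whole matching, the optimal randomized ratio grows linearly with the horizon. After that, the remaining loss is $\Theta(kn/(K^2L))$. When $K/k\le n^{1-\delta}$ and P ≠ NP, efficient deterministic algorithms cannot follow this curve below $\Omega(k/K)$, however far they see.

Two questions remain open. We do not know whether deterministic algorithms attain the rates of Theorem 1. We also do not know whether the logarithmic factor between Theorems 5 and 6 can be removed.
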